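# Lower Bounds for Multi-Constrained QoS Routing by Pure Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider routing with $K$ additive constraints, where the first constraint must hold exactly and the others may be exceeded by a factor $\rho$. For $H$-hop paths in a graph with $m$ edges, the methods of Xue, Zhang, Tang and Thulasiraman give a dynamic program of size $O(m(H/\epsilon)^{K-1})$ with ratio $1+\epsilon$, and one of size $O(mH/\epsilon)$ with ratio $(1+\epsilon)(K-1)$. We show how far these bounds can be improved by *pure* dynamic programs, that is, by $(\min,+)$ circuits in the first weight whose wiring may depend arbitrarily on the graph and the other weights. Our lower bounds are unconditional, and hold for fixed $K$ and large $H$ on graphs of size polynomial in $H/\epsilon$. Ratio $1+\epsilon$ requires size $m(H/\epsilon)^{K-1-o(1)}$ as $\epsilon\to0$. For $K\ge3$, every fixed ratio below $K-1$ requires size $mH^{1+\Omega(1)}$, so $K-1$ is the exact threshold for size $mH^{1+o(1)}$. For any fixed $\rho>1$, the best exponent of $H$ lies between $c_\delta(K-1)/\rho^{1+\delta}$ and $\lceil2(K-1)/\rho\rceil$, for every $\delta>0$. Finally, for $K\ge3$ and fixed $\epsilon$, we achieve ratio $1+\epsilon$ with size $O(mH^{K-1-\Omega(\epsilon^2)})$.

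**Index Terms—** QoS routing, multiple additive constraints, tropical circuits, lower bounds.

## 1. INTRODUCTION

A Quality-of-Service (QoS) request bounds several additive measures of a route, such as its delay and its cost. Deciding whether $K\ge2$ such bounds can be met together is NP-hard. The classical remedy, used by Hassin [2] and by Lorenz and Raz [3] for $K=2$, is to round all weights but one and to minimize the remaining weight over a table indexed by the rounded ones.

Xue et al. [1] developed this approach for general $K$, enforcing the first constraint. They gave two ways to index the table. Keeping $K-1$ counters gives ratio $1+\epsilon$ in $O(m(H/\epsilon)^{K-1})$ time, when a feasible path has $H$ hops. Merging the counters into one gives ratio $(1+\epsilon)(K-1)$ and reduces the exponent to one. Could a better table beat the ratio $K-1$ at the cost of one counter, or reach ratio $1+\epsilon$ with fewer than $K-1$ counters?

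We answer these questions for pure dynamic programs, also called tropical circuits, the model of Jerrum and Snir [8] and of Jukna and Seiwert [9]. It contains the tables of [1]. It also allows nonuniform rounding, guessed partial budgets, bidirectional tables and repeated squaring.

The closest earlier lower bounds concern approximate counting. Ajtai et al. [10] proved a polynomial state bound for one deterministic counter. Wang [11] proved that estimating the frequencies of $k$ letters in a word of length $N$, within $N/(3(k-1))$, needs width $\Omega(N/k)^{k-1}$. These proofs assume a deterministic machine. A dynamic program minimizes over many runs, so it can guess the future of a path. Our last result exploits this ability. The bounds of [9] concern approximation of the objective, whereas here the objective is exact and the constraints are relaxed.

There are also results for unrestricted algorithms. Abboud et al. [6] and Kociumaka and Polak [7] proved conditional lower bounds for exact problems with two weights. Following [4], Ashvinkumar [5] gave a near-linear time algorithm that approximates all $K$ weights. It enforces no constraint and is not a pure dynamic program. Our lower bounds do not apply to such algorithms.

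Our contributions, all for pure dynamic programs, are as follows.

1. Ratio $1+\epsilon$ requires size $m(H/\epsilon)^{K-1-o(1)}$ as $\epsilon\to0$, provided $H\ge\log^3(1/\epsilon)$. If also $\epsilon\le H^{-\Omega(1)}$, the bound of [1] is optimal up to polylogarithmic factors.
2. For $K\ge3$, every fixed ratio below $K-1$ requires size $mH^{1+\Omega(1)}$.
3. For every $\delta>0$, ratio $\rho$ requires size $mH^{c_\delta(K-1)/\rho^{1+\delta}}$, where $c_\delta>0$ depends only on $\delta$.
4. For $K\ge3$ and each fixed $\epsilon$, the exponent $K-1$ of [1] can be lowered by $\Omega(\epsilon^2)$. Thus the $o(1)$ in the first result is necessary.

The remainder is arranged as follows. Section 2 defines the model and Section 3 collects the tools. Sections 4–7 prove the four results in order, and Section 8 concludes.

## 2. DEFINITIONS AND NOTATIONS

Put $d=K-1$. An edge $e$ has a first weight $x_e\ge0$ and a vector $\omega(e)\in\mathbb R_{\ge0}^d$ of remaining weights, each divided by its constraint. Weights add along paths. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\mathbf e_j$ is a unit vector. An $s$–$t$ path $\pi$ is *$\rho$-feasible* if $\omega(\pi)\le\rho\mathbf 1$. Parallel edges are allowed. Logarithms are binary, $\mathrm{Ent}$ denotes entropy, and $I$ denotes mutual information.

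**Definition 2.1 ($\rho$-program):** INSTANCE: A directed graph with $m$ edges, vertices $s,t$, vectors $\omega(e)$, and a bound $H$ such that some 1-feasible path has at most $H$ hops. PROBLEM: Construct a circuit $F$ of binary $\min$ and $+$ gates, whose inputs are the variables $x_e$ and nonnegative constants, such that for all $x\ge0$,
$$\min_{\pi\ \rho\text{-feasible}}x(\pi)\ \le\ F(x)\ \le\min_{\pi\ 1\text{-feasible},\ |\pi|\le H}x(\pi).$$
Such a circuit is a *$\rho$-program*. Its size is its number of gates. □

Comparing $F(x)$ with the first constraint solves the gap problem of [1, Section 6], after rescaling. We do not charge for constructing $F$.

Let $P_K(H,\rho)$ be the supremum, over all instances, of the least size of a $\rho$-program divided by $m$. Let
$$\gamma_K(\rho)=\limsup_{H\to\infty}\frac{\log P_K(H,\rho)}{\log H}.$$
Split the $d$ weights into classes of at most $r$, add the weights within each class, and apply the table of [1] with constraint $r$ for each class. This gives
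$$P_K(H,(1+\epsilon)r)=O\big((H/\epsilon)^{\lceil d/r\rceil}\big).\tag{2.1}$$
The cases $r=1$ and $r=d$ correspond to the two methods of [1].

**Definition 2.2 (cover):** A finite set $U\subset\{0,\dots,N\}\times\mathbb R^d$ is an *$(N,\rho)$-cover* if, for every sequence $z_1,\dots,z_N\ge0$ with $\sum z_j\le\mathbf 1$, there are *states* $(j,u_j)\in U$ with
$$u_0=0,\qquad u_j-u_{j-1}\ge z_j,\qquad u_N\le\rho\mathbf 1.\quad\square$$

We fix one such *trajectory* for each sequence. It may depend on the whole sequence. Padding with zeros shows that a cover also serves shorter sequences. For sequences with sum at most $c\mathbf 1$, we scale the vectors in $U$ by $c$.

**TABLE 1. Frequently used notations**

| Symbol | Meaning |
|---|---|
| $P_K,\ \gamma_K$ | optimal size per edge, and its exponent |
| $U,\ V$ | a cover, and a random state in it |
| $\tau,\ B_l(\tau)$ | a random grid point, and its level-$l$ block |
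| $\beta_l,\ Z_l$ | interpolation error, and sketch, at level $l$ |
| $\alpha_B$ | change of slope from block $B$ to its left half |

## 3. COVERS, SKETCHES, AND RESAMPLING

We first turn a small program into a small cover. We then develop tools for showing that a random state of a cover has large entropy.

### A. From Programs to Covers

The next proof combines the parse-tree method of [8] with the labeling of states by extreme counts used in [10], [11].

**Lemma 3.1:** Let $0<\xi\le1$, $b=\lceil\log(2N/\xi)\rceil+1$ and $H\ge dbN$. If every $(N,(1+\xi)\rho)$-cover has at least $M\ge12$ states, then $P_K(H,\rho)\ge M/(8H)$. This is witnessed by an acyclic graph with $O(HM)$ vertices. □

PROOF. Put $H'=dbN$ and $w=\lceil M\rceil$. Take vertex layers $0,\dots,H'$. The end layers are $\{s\}$ and $\{t\}$, and the others have $w$ vertices each. In *step* $l$, join every vertex of layer $l-1$ to every vertex of layer $l$ by two edges, with vectors $0$ and $g_l$. In each of the $N$ consecutive groups of $db$ steps, $g_l$ runs through all $2^{-i}\mathbf e_j$ with $0\le i<b$. Then $m\le2Hw^2$. Suppose that a $\rho$-program has fewer than $Mw^2/4$ gates.

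Each gate produces a family of edge multisets. An input $x_e$ produces $\{e\}$, and a constant produces the empty multiset. A $\min$ gate takes the union of two families, and a $+$ gate takes all pairwise sums.

Every output multiset contains a $\rho$-feasible path: set $x=0$ on it and make $x$ large elsewhere. Every 1-feasible path is itself an output multiset: set $x=1$ on it and $x=H'+1$ elsewhere.

Let $g$ occur in a parse tree of a 1-feasible path. Its part of the path has minimum cardinality in its family, since all outputs have at least $H'$ edges. Replacing this part by any other minimum-cardinality member gives a $\rho$-feasible path. Hence all these members use the same set $J(g)$ of steps. They also use the same vertex in each *boundary* of $J(g)$, meaning an inner layer adjacent to exactly one step of $J(g)$.

Let $u(g)$ be the coordinatewise maximum of $\omega$ over these members. In a parse tree, $u$ adds at $+$ gates, does not decrease at $\min$ gates, and is at most $\rho\mathbf 1$ at the root.

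Call a $+$ gate in such a tree a *split* if both inputs have nonempty step sets. A split pins one vertex in each boundary of either input. Choose a random vertex in every layer. A split with $j$ boundaries agrees with this choice with probability at most $w^{-j}$. By Markov's inequality, some choice agrees with no split having three or more boundaries, and with fewer than $M/2$ splits having two.

Take a 1-feasible path through the chosen vertices. All splits in its parse tree agree with the choice. An interval of steps containing neither $1$ nor $H'$ cannot be split, as that needs three boundaries, so it occurs only as a single step. Thus a proper prefix can only lose its last step, and a proper suffix only its first. The root splits either into a prefix and a suffix, or into one inner step and its complement. That complement can only split into a prefix and a suffix.

Consequently, for some step $l^*$, the tree builds all prefixes before $l^*$ and all suffixes after $l^*$, one edge at a time. For $l<l^*$, let $u_l$ be the label of the split forming steps $1,\dots,l$. For $l\ge l^*$, let $u_l$ be $\rho\mathbf 1$ minus the label of the split forming steps $l+1,\dots,H'$. For parts with at most one edge, use their actual weight as the label.

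Then $u_l-u_{l-1}$ dominates the vector of the $l$th edge. Over all these paths, fewer than $M/2+6\le M$ pairs $(l,u_l)$ occur.

Given $z_1,\dots,z_N$, divide by $1+\xi$ and round up to multiples of $2^{1-b}$. The sum is still at most $\mathbf 1$, and the binary digits describe a path through the chosen vertices. Keeping every $db$th pair and scaling by $1+\xi$ gives a cover with fewer than $M$ states, a contradiction. ∎

### B. Sketches of Monotone Functions

Consider the grid of multiples of $2^{-L}$ in $[0,1]$. A *level-$l$ block* is an interval $[j2^{-l},(j+1)2^{-l})$, and a *cell* is a level-$L$ block. Throughout, $\tau$ is the left endpoint of an independent uniform cell, and $B_l(\tau)$ is its level-$l$ block.

Let $y$ be a nondecreasing function from the grid to $[0,A]$. Let $\bar y_l$ interpolate $y$ linearly between the endpoints of level-$l$ blocks, and let $a_l(\tau)$ be its slope on $B_l(\tau)$. For fixed $y$, these slopes form a nonnegative martingale. Define
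$$\Delta_l=|a_{l+1}-a_l|,\qquad S^2=\sum_l\Delta_l^2,\qquad \beta_l=2^l|y(\tau)-\bar y_l(\tau)|.$$
Burkholder's inequality [12] says that the square function $S$ of a martingale with $L^1$ norm at most $A$ satisfies
$$\Pr(S>\lambda)=O(A/\lambda).\tag{3.1}$$
Since $|\bar y_{i+1}-\bar y_i|\le2^{-i-1}\Delta_i$, we have $\beta_l\le\sum_{i\ge l}2^{l-i-1}\Delta_i$. Cauchy–Schwarz gives
$$\sum_l\beta_l^2\le S^2.\tag{3.2}$$
This is a dyadic form of the principle that a function is nearly affine at most scales [13].

The *sketch* $Z_l$ with precision $r$ lists $\lfloor2^ly(p)/r\rfloor$ for all endpoints $p$ of level-$l$ blocks. It determines all earlier sketches. It also gives each level-$l$ block a *rounded slope*, with error at most $r$.

**Lemma 3.2:** For a random $y$ with finitely many outcomes, and any set $\mathcal L$ of $D\ge1$ levels,
$$\sum_{l\in\mathcal L}\Big(2^{-l}\mathrm{Ent}(Z_l)+\mathbb E\log(2+\beta_l/r)\Big)=O\Big(D\log\Big(2+\frac A{r\sqrt D}\Big)\Big).\quad\square$$

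The proof is in Appendix A. We treat vector functions coordinatewise.

Given a threshold $T$, call a block *stopped* if it or an ancestor has a rounded slope of $\ell_1$ norm above $T+1$. Suppose that rounding errors have norm below 1 and that the root slope has norm at most $T$. Freeze the slope at the first stopped block. Its norm exceeds $T$ when it is frozen. It never exceeds $2T+4$, because a slope can at most double in one level. So its squared increments have expected sum at most $(2T+4)^2$.

We use three standard entropy facts.

- If each $\mathcal W_{j+1}$ determines $\mathcal W_j$, then $\mathrm{Ent}(V\mid\mathcal W_0)\ge\sum_jI(V;\mathcal W_{j+1}\mid\mathcal W_j)$. Summing information over scales in this way is familiar from the coin problem [14].
- An integer that can be estimated with error $R$ has conditional entropy $O(\mathbb E\log(2+R))$.
- If $g_1,g_2,\dots$ and $\mathcal W$ are mutually independent, then for any $Z$,
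$$\sum_j\mathrm{Ent}(g_j\mid\mathcal W,Z)\ge\sum_j\mathrm{Ent}(g_j)-\mathrm{Ent}(Z).\tag{3.3}$$

### C. Reading a Change of Slope from Three States

Let $h\ge2$, $2hD\le L$ and $\sigma^2D\ge1$. Take $A=1$ and $r=\sigma$. The *test levels* are $h,3h,\dots,(2D-1)h$.

Let $B$ be a block at test level $i$, with left end $p_1$, midpoint $p_2$ and right end $p_3$. The slope of its left half exceeds its own slope by
$$\alpha_B=\big(2y(p_2)-y(p_1)-y(p_3)\big)/|B|.$$
Its *windows* $J_1,J_2,J_3$ are the level-$(i+h)$ blocks that start at $p_1$, start at $p_2$, and end at $p_3$. Let $\hat a$ be the rounded slope of its level-$(i-h)$ ancestor.

Suppose that a random sequence determines $y$ and a state $V(\tau)$ for each $\tau$. Let $\mathcal F$ be a function of the sequence that determines $Z_{i+h}$, let $\mathcal F'$ be a function of $\mathcal F$, and fix a level $l^*\ge i+h$. Independently for $b=1,2,3$:

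1. Choose a uniform level-$l^*$ block $C_b\subseteq J_b$, and a uniform grid point $\tau_b\in C_b$.
2. Draw a fresh sequence from the conditional distribution given $\mathcal F$. Let $\tilde V_b$ and $\tilde y_b$ be its state and its value of $y$ at $\tau_b$.
3. Put $y_b'=\tilde y_b-\hat a(\tau_b-p_b)$.

Write $\tilde\alpha=(2y_2'-y_1'-y_3')/|B|$, $\tilde V=(\tilde V_1,\tilde V_2,\tilde V_3)$ and $C=(C_1,C_2,C_3)$.

**Lemma 3.3:** (a) For a uniform test level $i$ and a uniform block $B$ at that level, $(\tilde\alpha-\alpha_B)/\sigma\to0$ in probability when first $D\to\infty$ and then $h\to\infty$. The convergence is uniform in all other choices.

(b) For each test level $i$, averaging over its blocks,
$$I\big(V(\tau);\mathcal F\mid\mathcal F',B_{l^*}(\tau)\big)\ \ge\ 2^{-h}\operatorname{avg}_B I(\tilde V;\mathcal F\mid\mathcal F',C).\quad\square$$

The proof is in Appendix B.

**Lemma 3.4:** Let $\zeta$ be a uniform sign, and suppose that $\mathbb E[\zeta G]\ge c_0>0$ and $\mathbb EG^2\le C_0$. If $\tilde G$ is close enough to $G$ in probability, then $\mathrm{Ent}(\zeta\mid\tilde G)\le1-c_1$. Both $c_1>0$ and the required closeness depend only on $c_0,C_0$. □

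PROOF. Clip both variables to $[-R,R]$, where $R=4C_0/c_0$. This changes $\mathbb E[\zeta G]$ by at most $c_0/4$. So the clipped $\tilde G$ has correlation at least $c_0/2$ with $\zeta$ when the variables are close enough. Thus $X=\mathbb E[\zeta\mid\tilde G]$ satisfies $\mathbb E|X|\ge c_0/(2R)$. A sign with mean $X$ has entropy at most $1-X^2/2$. ∎

## 4. A LOWER BOUND FOR APPROXIMATION SCHEMES

The idea is to perturb a straight line by small random tents at many scales. The gap between a trajectory and this curve is monotone and small, hence nearly affine at most scales. Given a short sketch of the gap, one state therefore almost determines the tents above it.

**Theorem 4.1:** For every $K\ge2$ there is $C$ such that, for $0<\epsilon<1/C$ and $H\ge\log^3(1/\epsilon)$,
$$P_K(H,1+\epsilon)\ \ge\ \frac{(H/\epsilon)^{K-1}}{H^{C/\log(1/\epsilon)}\,\log^C(H/\epsilon)}.\quad\square$$

PROOF. Constants may depend on $K$. In Lemma 3.1 take $\xi=\epsilon$ and the largest admissible $N=2^L$, so $N=\Omega(H/\log(H/\epsilon))$. Let $U$ be an $(N,(1+\epsilon)^2)$-cover. Put
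$$\eta=(2\ln(1/\epsilon))^{-1/2},\qquad k=\lfloor\log(\eta/\epsilon)\rfloor.$$
Choose levels $0=l_1<\dots<l_D=L-\lceil\log k\rceil-1$ with gaps at most $k$ and $D\le L/k+2$. The hypothesis on $H$ makes this possible. Set $k_i=l_{i+1}-l_i$ for $i<D$, $k_D=k$, and $\sigma=\eta/\sqrt D$.

For each level-$l_i$ block $B$, draw an independent uniform $g_B\in\{0,\dots,2^{k_i}-1\}^d$. Let $\theta_i(\tau)$ be $2^{l_i}$ times the distance from $\tau$ to the nearer end of $B_{l_i}(\tau)$. Define
$$X(\tau)=\tau\mathbf 1+\sigma\sum_i2^{-k_i-l_i}\,\theta_i(\tau)\,g_{B_{l_i}(\tau)},\qquad X(1)=\mathbf 1.$$
Our sequence consists of the positive parts of the increments of $X$ over the cells.

For fixed $g$, each coordinate of the slope of $X$ is 1 plus a martingale with $D$ increments bounded by $\sigma$. By Azuma's inequality, its negative part has mean at most $\int_1^\infty\epsilon^{t^2}dt\le\epsilon$. So the sequence has sum at most $(1+\epsilon)\mathbf 1$.

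Regard its trajectory as a function $u$ on the grid. Then $Y=u-X$ is nondecreasing, with values in $[0,7\epsilon]^d$. Sketch $Y$ with precision $r=\sigma2^{-k}$. Since $7\epsilon/(r\sqrt D)\le7$, the bound of Lemma 3.2 for the levels $l_i$ is $O(D)$.

Let $V$ be the state at $\tau$. Let $\mathcal W_i$ consist of $\tau$, $Z_{l_i}$ and all $g_B$ at earlier levels. Write $g^i=g_{B_{l_i}(\tau)}$. By (3.3),
$$\sum_i\mathrm{Ent}(g^i\mid\mathcal W_i)\ge d\sum_ik_i-O(D).\tag{4.1}$$

Given $V$ and $\mathcal W_i$, subtract from $u(\tau)$ the line $\tau\mathbf 1$, the earlier tents, and the interpolation of the sketch. In each coordinate, the remainder is the $i$th tent, up to an error of $2^{-l_i}(\sigma2^{-k_i}+r+\beta_{l_i})$. The first term accounts for all later tents. If $\theta_i>0$, we thus recover that coordinate of $g^i$ within $(2+\beta_{l_i}/r)/\theta_i$.

We have $\mathbb E[\log(1/\theta_i);\theta_i>0]=O(1)$. The event $\theta_i=0$ has probability at most $1/k$, and on it the error is at most $2^k$. Lemma 3.2 therefore gives
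$$\sum_i\mathrm{Ent}(g^i\mid V,\mathcal W_i)=O(D).\tag{4.2}$$
The state determines $\tau$. By the chain rule, (4.1) and (4.2),
$$\log|U|\ge L+d(l_D+k)-O(D).$$
Here $l_D+k=\log(N/\epsilon)-O(\log\log(1/\epsilon))$ and $D=O(1+L/\log(1/\epsilon))$. Lemma 3.1 completes the proof. ∎

## 5. OPTIMALITY OF THE RATIO $K-1$

A single counter corresponds to a trajectory whose slope may change in length but not in direction. We let the composition of the weights perform a random walk from the center of the simplex to its vertices. A ratio below $d$ forces the direction of the slope to respond to this walk, and that response costs entropy. Random idle periods ensure that this entropy is additional to that of the layer number and of one counter.

For a slope $a>0$ and a probability vector $q$, put $\Psi(a,q)=\sum_jq_j/a_j$. The following potential, in the spirit of Burkholder's special functions [15], is constructed in Appendix C.

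**Lemma 5.1:** Let $0<\eta,\delta<1$. On the pairs $(a,q)$ with $a\ge(\eta/2)\mathbf 1$ and $q$ in the simplex, there is a bounded nonnegative $C^3$ function $\Phi$, convex in $a$, with these properties.

(a) $\Phi=0$ when $\Psi\le1$, and $\Phi\ge\phi_0$ when $\Psi\ge1+2\delta$, for a constant $\phi_0>0$.

(b) For each $w=\mathbf e_j-\mathbf e_{j'}$ with $j\ne j'$, there is a continuous vector function $\lambda_w(a,q)$ with $\lambda_w\cdot a=0$. For all $\alpha\in\mathbb R^d$ and $\varsigma\in\mathbb R$, half the second derivative of $\Phi$ in direction $(\alpha,\varsigma w)$ is at least $-\varsigma\,\lambda_w\cdot\alpha$. □

**Theorem 5.2:** Let $K\ge3$ and $1\le\rho<K-1$. There is $c>0$ such that $P_K(H,\rho)\ge H^{1+c}$ for all large $H$. □

PROOF. By Lemma 3.1 with small $\xi$, it suffices to prove, for each $\rho<d$, that every $(N,\rho)$-cover has $N^{2+\Omega(1)}$ states.

Choose $\eta,\delta$ with $\rho(1/d+\eta)\le1/(1+2\delta)$, and take $\Phi$ from Lemma 5.1. Choose $T\ge d$ and $v\ge1$ with
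$$(d/T+1/v)\sup\Phi\le\phi_0/2.\tag{5.1}$$
We will next fix $h$, then a multiple $k$ of $2h$, and finally let $L=2hD$ grow through multiples of $k$. Choose $\sigma$ with $1/(d\sigma)$ an integer and $v\le\sigma^2D\le2v$.

*Step 1: The sequence.* Give the root block the composition $q=\mathbf 1/d$. Each block $B$ at a test level receives an independent uniform sign $\zeta_B$. If $q_B$ is not a vertex, let $j<j'$ be its first two positive coordinates and put $w=\mathbf e_j-\mathbf e_{j'}$. The left and right halves of $B$ receive $q_B+\sigma\zeta_Bw$ and $q_B-\sigma\zeta_Bw$. In all other cases both halves inherit $q_B$.

Coordinates remain nonnegative multiples of $\sigma$. Each move increases the mean of $\|q\|_2^2$ by $2\sigma^2$. So at most a fraction $1/v$ of the cells have a composition other than a vertex.

A cell carries the vector $2^{-L}(q+\eta\mathbf 1)$. These vectors sum to $(1/d+\eta)\mathbf 1$. We place them in order among $N=2^{(k+1)L/k}$ positions and fill the other positions with zeros.

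The placement is recursive. A block at a *clock level* $l\in\{0,k,\dots,L-k\}$ divides its positions into $2^{k+1}$ equal slots. It draws an independent uniform offset $o_B\in\{0,\dots,2^k-1\}$, and puts its $2^k$ level-$(l+k)$ subblocks in consecutive slots starting at $o_B$.

Let $V(\tau)$ be the state just before cell $\tau$ is read, and let $u(\tau)$ be its vector. Let $u(1)$ be the final vector. Then $u$ takes values in $[0,1]^d$, and its slope on any block satisfies $a_B\ge q_B+\eta\mathbf 1$. Sketch $u$ with precision $\sigma$.

*Step 2: The direction responds to the signs.* Fix the sequence. Follow $\Phi(a_B,q_B)$ down the blocks containing $\tau$, freezing it at the first stopped block.

At the root $\Psi\ge1+2\delta$, so $\Phi\ge\phi_0$. When $q_B$ is a vertex, $\Psi<1$ and $\Phi=0$. Stopping has probability at most $d/T$, by Markov's inequality for the frozen slope. By (5.1), the mean of $\Phi$ falls by at least $\phi_0/2$.

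Call a test block *running* if it is not stopped and $q_B$ is not a vertex. Put $\lambda_B=\lambda_w(a_B,q_B)$ for running blocks and $\lambda_B=0$ otherwise. By convexity in $a$, only running blocks can decrease the mean.

At a running block, the two halves have $(a\pm\alpha_B,\ q\pm\sigma\zeta_Bw)$. Let $x=\|\alpha_B\|_2+\sigma$, and let $\Gamma$ be the mean change of $\Phi$ plus $\sigma\zeta_B\lambda_B\cdot\alpha_B$. All these points lie in a fixed compact convex set.

Taylor's formula and Lemma 5.1(b) give $\Gamma\ge-O(x^3)$. Expanding only in $q$ and using convexity in $a$ gives $\Gamma\ge-O(\sigma x)$. Hence $\Gamma\ge-O(\sqrt\sigma\,x^2)$.

The expected sum of $x^2$ over running blocks is $O(1)$. So, for a uniform test level and block, $G=\lambda_B\cdot\alpha_B/\sigma$ satisfies
$$\sigma^2D\,\mathbb E[\zeta_BG]\ge\phi_0/2-O(\sqrt\sigma).$$
Now average over the sequence. For large $D$,
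$$\mathbb E[\zeta_BG]\ge c_0>0,\qquad\mathbb EG^2\le C_0,\tag{5.2}$$
where $c_0$ and $C_0$ do not depend on $h$ or $k$.

*Step 3: The response costs entropy.* Let $\mathcal F_j$ consist of $Z_j$ and all signs at levels less than $j$. Let $\mathcal O_j$ consist of all offsets at levels less than $j$. For a test level $i$ between the clock level $l$ and $l+k$, resample as in Section 3-C with
$$\mathcal F=(\mathcal F_{i+h},\mathcal O_{l+k}),\qquad\mathcal F'=(\mathcal F_{i-h},\mathcal O_{l+k}),\qquad l^*=l+k.$$
Put $\hat\lambda=\lambda_w(\hat a,q_B)$ if $q_B$ is not a vertex and the level-$(i-h)$ ancestor of $B$ is not stopped. Otherwise put $\hat\lambda=0$. Then $\mathcal F'$ determines $\hat\lambda$. Because $\hat\lambda\cdot\hat a=0$,
$$\tilde G:=\frac{\hat\lambda\cdot\tilde\alpha}\sigma=\frac{\hat\lambda\cdot(2\tilde u_2-\tilde u_1-\tilde u_3)}{\sigma|B|},$$
where $\tilde u_b$ is the vector of $\tilde V_b$. Thus $\tilde V$ and $\mathcal F'$ determine $\tilde G$, without knowledge of the points $\tau_b$.

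For fixed $h$ and $D\to\infty$, (3.1) shows that $\hat a-a_B\to0$ in probability and that $\alpha_B/\sigma$ is bounded in probability. The first stopped level lies in $(i-h,i]$ with probability at most $1/D$. By uniform continuity, $\hat\lambda-\lambda_B\to0$ in probability. Lemma 3.3(a) now makes $\tilde G-G$ as small in probability as we wish, by taking $h$ large and then $D$ large.

By (5.2) and Lemma 3.4, the average of $\mathrm{Ent}(\zeta_B\mid\tilde G)$ over test levels and blocks is at most $1-c_1$. By (3.3) and Lemma 3.2, the average of $\mathrm{Ent}(\zeta_B\mid\mathcal F')$ is at least
$$1-\operatorname{avg}_i2^{-i}\mathrm{Ent}(Z_{i-h})=1-O(2^{-h}).$$
Fix $h$ so that this loss is also at most $c_1/2$. Since $\mathcal F$ determines $\zeta_B$, Lemma 3.3(b) gives
$$\sum_iI\big(V;\mathcal F_{i+h}\mid\mathcal F_{i-h},\mathcal O_{l+k},B_{l+k}(\tau)\big)\ge2^{-h-1}c_1D=c_2L.\tag{5.3}$$
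The constant $c_2>0$ does not depend on $k$.

*Step 4: The layer number and one counter.* For a clock level $l$, put
$$\mathcal W_l=(B_l(\tau),\mathcal O_l,\mathcal F_l),\qquad R_l=(B_{l+k}(\tau),o_{B_l(\tau)}).$$
The next $k$ bits of $\tau$ are independent of the sequence. So (3.3) gives $\mathrm{Ent}(R_l\mid\mathcal W_l)\ge2k-2^{-l}\mathrm{Ent}(Z_l)$.

On $B_l(\tau)$, the interpolated sketch of the first coordinate of $u$ has slope at least $\eta/2$. Its error at $\tau$ is at most $2^{-l}(\sigma+\beta_l)$. Inverting it locates $\tau$ within $2^{1-l}(\sigma+\beta_l)/\eta$. For large $D$ we have $\sigma\le\eta2^{-k-1}$, so the index of $B_{l+k}(\tau)$ is found within $2+\beta_l/\sigma$.

The position recorded in $V$ has a base-$2^{k+1}$ digit equal to $o_{B_l(\tau)}$ plus the index of this subblock within $B_l(\tau)$. So $V$ and the subblock determine the offset. Lemma 3.2, applied to the $L/k$ clock levels, gives
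$$\sum_lI(V;R_l\mid\mathcal W_l)\ge\frac Lk\big(2k-O(\log k)\big).\tag{5.4}$$

To pass from $\mathcal W_l$ to $\mathcal W_{l+k}$, reveal $R_l$, then $\mathcal O_{l+k}$, and then $\mathcal F_{l+2h},\mathcal F_{l+4h},\dots,\mathcal F_{l+k}$. The terms of (5.3) and (5.4) are distinct terms of this one chain. Therefore
$$\log|U|\ge\big(2+c_2-O(k^{-1}\log k)\big)L,\qquad\log N=(1+1/k)L.$$
A large fixed $k$ gives $|U|\ge N^{2+c_2/2}$. Consecutive admissible values of $N$ differ by a constant factor, so padding handles all large $N$. ∎

By (2.1), every fixed ratio above $K-1$ is achieved with size $O(mH)$. So the threshold is exact.

## 6. A LOWER BOUND FOR ARBITRARY RATIOS

Here each weight separately undergoes a series of double-or-nothing random walks. A trajectory with ratio $\rho$ cannot ignore many more than $\log\rho$ of these rounds. Later rounds involve fewer weights, so we give them proportionally more scales.

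**Theorem 6.1:** For every $\delta>0$ there is $c_\delta>0$ such that, for all $K\ge2$ and $\rho\ge1$, and all sufficiently large $H$,
$$P_K(H,\rho)\ge H^{c_\delta(K-1)/\rho^{1+\delta}}.$$
Also $\gamma_K(\rho)\le\lceil2(K-1)/\rho\rceil$ for $\rho>1$. □

PROOF. The upper bound is (2.1) with $r=\lceil\rho\rceil-1$.

For the lower bound, let $\delta\le1$ and $\rho\ge2$. We show that a $(2^L,\rho)$-cover satisfies
$$\log|U|\ge L+\Omega_\delta\big(dL\rho^{-(1+\delta)^2}\big)\tag{6.1}$$
for all large $L$ in an arithmetic progression. Padding, Lemma 3.1 with $\xi=1$, and renaming $\delta$ then give the theorem. We may assume $\log|U|\le(d+1)L$.

*Step 1: The sequence.* Put $M=\lceil(1+\delta)\log\rho\rceil$, $v=14/\delta$ and $T=24/\delta$. Divide the levels into rounds $\kappa=0,\dots,M-1$. Round $\kappa$ has $2hD_\kappa$ levels, where $D_\kappa=2^\kappa D_0$ and $D_0\to\infty$. Choose $\sigma_\kappa$ with $1/\sigma_\kappa$ an integer and $v\le\sigma_\kappa^2D_\kappa\le2v$.

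Initially, each pair of a coordinate $j$ and the root block is *alive*, with density 1. An alive pair $(j,R)$ starts round $\kappa$ with density $2^\kappa$. Inside $R$, write its density as $2^\kappa q$, starting from $q=1$.

At each test level of the round, a block $B$ with $0<q<2$ gives its left and right halves $q\pm\sigma_\kappa\zeta_{j,B}$. The signs are independent and uniform, and are drawn whether or not they are used. Subblocks that end the round with $q=2$ stay alive. The others keep their density from then on.

A cell carries $2^{-L}$ times its vector of densities. These vectors sum to $\mathbf 1$. Let $u$ be the trajectory, and let $V$ be its state at $\tau$.

The walk has expected absorption time $\sigma_\kappa^{-2}$. By symmetry and Markov's inequality, the surviving fraction $\varphi_\kappa$ is at least $(1-1/v)/2$. This fraction does not depend on the signs.

*Step 2: A round with a response.* Average the natural logarithm of the slope of $u_j$ on $R$ over all sequences and alive pairs. This average is at most $\ln\rho$ initially and at least $M\ln2$ finally. So it rises by at least $\delta/3$ in some round $\kappa$.

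Fix the signs of earlier rounds so that the conditional rise is at least $\delta/3$. Write $D=D_\kappa$ and $\sigma=\sigma_\kappa$, and count levels from the start of this round.

For each alive $(j,R)$, rescale $R$ to $[0,1]$, and rescale $u_j$ affinely to a function $y$ with $y(0)=0$ and $y(1)=1$. Let $a$ be its slope at the end of the round, and let $a^*$ be the slope frozen with threshold $T$. Whether or not stopping occurs, $\ln a\le a^*-1+a/T$.

Since $\mathbb Ea=1$ and $\varphi_\kappa\ge1/4$, we get $\mathbb E[a^*\mid q=2]\ge1+\delta/6$. Hence
$$\mathbb E[a^*q]\ge(1-1/v)(1+\delta/6)\ge1+\delta/12.$$
Put $G=\alpha_B/\sigma$ if $B$ is not stopped and $0<q_B<2$, and put $G=0$ otherwise. For each fixed sequence, $a^*$ and $q$ are end values of martingales starting at 1. So, for a uniform alive pair, test level and block,
$$\sigma^2D\,\mathbb E[\zeta_{j,B}G]=\mathbb E[a^*q]-1\ge\delta/12,\qquad\mathbb EG^2\le(2T+4)^2/v.$$

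*Step 3: Entropy.* Let $\mathcal F_l$ contain the exact states at the endpoints of all blocks that start the round, the sketches $Z_l$ of all alive pairs, and this round's signs at levels less than $l$. Resample with $\mathcal F=\mathcal F_{i+h}$, $\mathcal F'=\mathcal F_{i-h}$ and single cells $C_b$. One triple $\tilde V$ serves all coordinates.

Put $\tilde G=\tilde\alpha/\sigma$ if the level-$(i-h)$ ancestor is not stopped and $0<q_B<2$, and put $\tilde G=0$ otherwise. It is determined by $\tilde V,C,\mathcal F'$. The conditions defining $G$ and $\tilde G$ differ with probability at most $1/D$.

By Lemmas 3.3(a) and 3.4, for large $h=h(\delta)$ and large $D$, the average of $\mathrm{Ent}(\zeta_{j,B}\mid\tilde G)$ is at most $1-c_1$, where $c_1=c_1(\delta)>0$.

Let $f=\prod_{\kappa'<\kappa}\varphi_{\kappa'}$ be the alive fraction. At test level $i$ there are on average $df$ signs of alive pairs per block. Conditioning on $\mathcal F'$ reduces their joint entropy, per sign, by at most
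$$\min\Big\{1,\frac{2\log|U|}{df\,2^i}\Big\}+2^{-i}\operatorname{avg}_{(j,R)}\mathrm{Ent}(Z_{i-h}).$$
Averaged over $i$, the first term tends to zero as $D_0\to\infty$. The second is $O(2^{-h})$ by Lemma 3.2, with an absolute constant. We may thus take the average loss to be at most $c_1/2$.

For each block, we subtract the conditional entropies of its alive signs given their estimates from their joint entropy given $\mathcal F'$. This bounds $I(\tilde V;\mathcal F\mid\mathcal F',C)$ from below. Lemma 3.3(b) and the chain rule give
$$\mathrm{Ent}(V\mid\tau)\ge2^{-h-1}c_1\,dfD.$$
Finally, $fD\ge(1-1/v)^MD_0\ge2^{-\delta M}D_0$, while $L\le2h2^MD_0$ and $2^M\le2\rho^{1+\delta}$. Since $V$ determines $\tau$, (6.1) follows. ∎

## 7. A SMALLER PROGRAM FOR FIXED $\epsilon$

Along any path there is a long range of scales over which the composition of the weights changes little. Drucker [16] and Qiao and Valiant [17] use this pigeonhole principle for prediction. Our program guesses the range and keeps only one counter within it.

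**Theorem 7.1:** For every $K\ge3$ there is $c>0$ such that $P_K(H,1+\epsilon)=O(H^{K-1-c\epsilon^2})$ for each fixed $0<\epsilon\le1$. □

PROOF. Put $\eta=1/\lceil50d/\epsilon\rceil$. As in [1], [3], round to $\omega_j'(e)=\lfloor\omega_j(e)H/\eta\rfloor+1$. A 1-feasible path with at most $H$ hops has $\omega'\le Q\mathbf 1$, where $Q=H/\eta+H$. Its *mass*, the sum of its rounded weights, is at most $N=dQ$. Let $R=\lceil\eta^{-2}\ln d\rceil$ and $T_i=N^{i/R}$. We may assume $T_1\ge2$.

For each $1\le i\le R$, define an automaton with states $(A,v,b,y)$, where:

- $A\ge0$ is a vector of multiples of $\eta T_i$;
- $v\in\{\eta,2\eta,\dots,1+2\eta\}^d$;
- $b\in[0,2T_i/\eta]$ is a multiple of $\eta T_{i-1}$;
- $y\ge0$ is an integer vector of mass at most $2T_{i-1}$;
- the *charge* $A+bv+y$ is at most $(1+\epsilon)(H/\eta)\mathbf 1$.

Initial states have zero charge, and all states accept. On edge $e$, add $\omega'(e)$ to $y$. Then do nothing, or do (a), or do (a) followed by (b), provided that the final result is a state.

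(a) Add $\max_jy_j/v_j$ to $b$, round $b$ up, and set $y=0$.

(b) Add $bv$ to $A$, round $A$ up, set $b=0$, and choose any new $v$.

Each state has $O(1)$ successors per edge. The number of states is
$$O\big((N/T_i)^d\,(T_i/T_{i-1})\,T_{i-1}^d\big)=O\big(N^{d-(d-1)/R}\big).$$
Each transition increases the charge by at least $\omega'(e)>0$. So the product of the automaton with the graph is acyclic, and every accepted $s$–$t$ walk contains a $(1+\epsilon)$-feasible path. Shortest paths in the $R$ products give a circuit of the stated size. It remains to show that each 1-feasible path with at most $H$ hops is accepted.

Call its edges 0-groups. Form $i$-groups by collecting consecutive $(i-1)$-groups until their mass reaches $T_i$ or the path ends. There are at most $2N/T_i$ such groups. Without its last edge, each has mass at most $2T_i$.

Choose an edge with probability proportional to its mass. Let $c_i$ be the rounded weight vector of its $i$-group, normalized to sum to 1. With natural logarithms, the expected divergence $\mathbb E\,\mathrm{KL}(c_{i-1}\|c_i)$ equals the increase in expected entropy from $c_{i-1}$ to $c_i$. These increases sum to at most $\ln d$, so one is at most $\eta^2$.

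Use the automaton for this $i$. Perform (a) at the end of each $(i-1)$-group and (b) at the end of each $i$-group. For an $i$-group with composition $c$, choose $c+\eta\mathbf 1\le v\le c+2\eta\mathbf 1$. The stated ranges of $b$ and $y$ are then respected.

Let a subgroup have composition $c'$, and suppose $x=c_j'-c_j\ge\eta$. Then
$$\frac{c_j'}{v_j}-1\le\frac x{c_j+\eta}\le\frac{2x^2}{\eta(c_j'+c_j)}\le\frac4\eta\,\mathrm{KL}(c'\|c).$$
The last step uses $p\ln(p/q)-p+q\ge(p-q)^2/(2(p+q))$. If $x<\eta$, the left side is nonpositive.

So the additions to $b$ exceed the masses of the subgroups by at most $4\eta N$ in total, plus $2\eta N$ for rounding. Using $v$ instead of $c$ costs at most $2\eta N$ per coordinate, as does rounding $A$. Since $v\le3\cdot\mathbf 1$, each coordinate of the final charge is at most
$$Q+22\eta N=(1+\eta)(1+22d\eta)H/\eta\le(1+\epsilon)H/\eta.$$
All earlier charges are smaller, so the path is accepted. ∎

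## 8. CONCLUSIONS

Among pure dynamic programs, the two methods of [1] mark the two ends of the trade-off between ratio and size. For $K\ge3$, the exponent $\gamma_K(\rho)$ exceeds one when $\rho<K-1$ and is at most one when $\rho>K-1$. For small $\epsilon$,
$$K-1-O\big(1/\log(1/\epsilon)\big)\le\gamma_K(1+\epsilon)\le K-1-\Omega(\epsilon^2).$$
Between the two ends, the exponent is $(K-1)/\rho$ up to a factor $O_\delta(\rho^\delta)$. The exact function $\gamma_K$ remains open, including its value at $\rho=K-1$ and its rate of convergence as $\rho\to1$.

## APPENDIX

### A. Proof of Lemma 3.2

Encode $Z_0$ in $O(\log(2+A/r))$ bits. Given $Z_i$, the entry of $Z_{i+1}$ at an old endpoint needs one bit. The entry at a midpoint differs from the sum of the two adjacent entries of $Z_i$ by at most $2+\Delta_i/r$. A prefix code for integers gives
$$\mathrm{Ent}(Z_{i+1}\mid Z_i)=O\big(2^i\,\mathbb E\log(2+\Delta_i/r)\big).$$
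Put $w_i=\sum_{l\in\mathcal L,\,l>i}2^{i-l}$. Then $w_i\le1$ and $\sum w_i\le D$, so $\sum w_i\Delta_i\le\sqrt D\,S$. By (3.2), also $\sum_{l\in\mathcal L}\beta_l\le\sqrt D\,S$. Concavity of the logarithm bounds the sum in the lemma by
$$O\big(\log(2+A/r)\big)+O\Big(D\,\mathbb E\log\Big(2+\frac S{r\sqrt D}\Big)\Big).$$
By (3.1), $\mathbb E\log(1+S/A)=O(1)$. Both terms therefore have the required order. ∎

### B. Proof of Lemma 3.3

(a) Let $\hat y(p_b)$ be the rounded value given by $Z_{i+h}$, and put $\varepsilon_b=|y_b'-\hat y(p_b)|/(\sigma|B|)$. Then
$$|\tilde\alpha-\alpha_B|/\sigma\le2\sum_b\varepsilon_b+4\cdot2^{-h}.$$
Since $\mathcal F$ determines $\hat a$ and $\hat y(p_b)$, the distribution of $\varepsilon_b$ is unchanged if we use the original sequence in place of the fresh one. For the original sequence, interpolation on $J_b$ gives
$$\varepsilon_b\le2^{-h}\big(2+E_i(\tau_b)/\sigma\big),\qquad E_i=\beta_{i+h}+\sum_{i-h\le l<i+h}\Delta_l.$$
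By (3.2) and Cauchy–Schwarz, $\sum_iE_i^2\le6hS^2$.

The pair $(i,\tau_b)$ has density at most $2^h$ relative to the uniform distribution. Using $\sigma^2D\ge1$, we obtain
$$\mathbb E[\varepsilon_b^2;\ S(\tau_b)\le h]=O(h^32^{-h}).$$
The marginal density of $\tau_b$ is an average of $D$ functions of disjoint sets of bits. Each has mean 1 and variance at most $2^h$. So $\tau_b$ is within $\sqrt{2^h/D}$ of uniform in total variation. By (3.1),
$$\Pr(S(\tau_b)>h)\le O(1/h)+\sqrt{2^h/D}.$$
These two bounds prove (a).

(b) Given $(\mathcal F,C)$, the three states are independent, and the distribution of $\tilde V_b$ depends only on $(\mathcal F,C_b)$. Subadditivity of entropy gives
$$I(\tilde V;\mathcal F\mid\mathcal F',C)\le\sum_bI(\tilde V_b;\mathcal F\mid\mathcal F',C_b).$$
The left side of (b) is an average of nonnegative terms over all level-$l^*$ blocks. The $b$th summand above is the same average restricted to $J_b$. The windows are disjoint, and each is a fraction $2^{-h}$ of $B$. ∎

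### C. Proof of Lemma 5.1

For a large integer $\nu\ge4$, put
$$g(q)=\frac\delta d\sum_je^{8(q_j-1)/\eta},\qquad f=\Psi+g-1-\delta,\qquad\Phi=\max(f,0)^\nu.$$
Here $0<g\le\delta$ and $f\le2/\eta$. So $\Phi$ is bounded, $C^3$ and convex in $a$, and (a) holds with $\phi_0=\delta^\nu$.

Fix $w$ and a point with $f>0$, so that $\Psi>1$. For real $t$, differentiate along $x\mapsto((1+tx)a,\ q+xw)$ at $x=0$. With $\theta=\sum_jw_j/a_j$, we have $|\theta|\le2/\eta$ and
$$\Psi'=\theta-t\Psi,\qquad\Psi''=-2t\Psi'=\frac{2\Psi'^2-2\theta\Psi'}\Psi\ge-\frac4\eta|\Psi'|.$$
Also $g''\ge(8/\eta)|g'|$, and $g''\ge g_0$ for a constant $g_0>0$. Hence $f''\ge g_0/2-(4/\eta)|f'|$, and
$$\frac{\Phi''}{\nu f^{\nu-1}}=\frac{(\nu-1)f'^2}f+f''\ge\frac{(\nu-1)\eta}2f'^2-\frac4\eta|f'|+\frac{g_0}2.$$
For large $\nu$, the right side is nonnegative for every value of $f'$.

Let $Q(\alpha)$ be half the second derivative of $\Phi$ in direction $(\alpha,w)$. It is a convex quadratic in $\alpha$, and we have shown $Q(ta)\ge0$ for all $t$. Up to the factor $\nu f^{\nu-2}/2$, the value $Q(ta)$ equals
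$$(\nu-1)(\theta+g'-t\Psi)^2+f\,\big(g''-2t(\theta-t\Psi)\big).$$
Its leading coefficient in $t$ is at least $\nu-1$. So its minimizer $t^*$ is continuous and bounded where $f>0$.

Set $\lambda_w=-\nabla Q(t^*a)$. Minimality gives $\lambda_w\cdot a=0$, and convexity gives
$$Q(\alpha)\ge Q(t^*a)-\lambda_w\cdot(\alpha-t^*a)\ge-\lambda_w\cdot\alpha.$$
Where $f\le0$, the Hessian of $\Phi$ vanishes and we set $\lambda_w=0$. This extension is continuous, since the Hessian tends to zero as $f\to0$. Finally, (b) follows by homogeneity when $\varsigma\ne0$, and from convexity in $a$ when $\varsigma=0$. ∎
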